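# Does Semantic Privacy Compose? A Threshold at $\delta=1/\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasiviswanathan and Smith explained differential privacy through *$(\epsilon,\delta)$-semantic privacy*: whatever an adversary believes, with probability $1-\delta$ its conclusions would be nearly unchanged by removing any one of the $n$ records. The definition allows arbitrary side information, and one failure event covers all $n$ people. One would therefore expect it to compose, with no dependence on $n$. We show that it does not. There is an $(\epsilon,O(1/\sqrt n))$-semantically private mechanism which, followed by one pure differentially private release, publishes a random person's record with probability $0.99$. We also show that $1/\sqrt n$ is the threshold. When participation is random and $k\epsilon$ is small, $k$ adaptively chosen semantically private releases cause privacy loss $O(k\epsilon)$ to all participants simultaneously, except with probability $O(k\sqrt n\,\delta)$. The route through differential privacy gives only $O(kn\delta)$. For fixed $\epsilon$, our bound is tight up to a constant factor.

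## 1 Introduction

Data about the same people are rarely released only once, so a privacy guarantee has to survive further releases. The usual way to achieve this is to protect against adversaries with arbitrary side information, since other releases can then be counted as part of what the adversary knows.

Kasiviswanathan and Smith [8] turned this idea into a definition, which they called semantic privacy. They used it to interpret differential privacy [4, 5], and it explains why the $\delta$ of differential privacy should be well below $1/n$. The $\delta$ of semantic privacy looks easier to set. It bounds the probability that *anyone* is affected, and for a single release even $\delta=0.01$ prevents the publication of a random person's record.

In this paper we ask whether that protection survives a second release. First, we show that it can fail completely at $\delta=O(1/\sqrt n)$, even when the second release is pure differentially private. Second, we show that adaptively chosen releases cannot expose a participant once $\delta$ is well below $1/\sqrt n$. The second result uses adversaries who are uncertain about roughly $\sqrt n$ records. It cannot be derived from the differential privacy of the releases, for which the corresponding threshold is $1/n$.

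**Organization.** We recall the definition below, state our results in Section 2, and compare them with earlier work in Section 2.1. Section 3 contains the proofs. The main tool for the upper bound, which we call the Magnification Lemma, is in Section 3.3. Section 4 gives a consequence for reconstruction attacks and discusses the limits of the results.

### 1.1 Semantic Privacy

A database is a vector $x\in\mathcal D^n$, where $\mathcal D$ contains a default value $0$. We write $x_{-i}$ for $x$ with its $i$th entry set to $0$, and put $x_{-0}=x$. All distributions are discrete, and $\mathbf{SD}$ denotes statistical difference (total variation distance). We write $e^{\pm\gamma}$ for the interval $[e^{-\gamma},e^\gamma]$.

A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(x)\in S]\le e^\epsilon\Pr[\mathcal A(y)\in S]+\delta$ for all sets $S$ and all $x,y$ differing in one entry. When $\delta=0$ it is *pure*, or $\epsilon$-differentially private.

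Given a prior $b$ on $\mathcal D^n$ and a transcript $t$, the posterior in *Game $i$* is

$$\bar b_i[x\mid t]=\frac{b[x]\Pr[\mathcal A(x_{-i})=t]}{\sum_y b[y]\Pr[\mathcal A(y_{-i})=t]},\qquad i=0,1,\dots,n.$$

Game 0 is the real world. In Game $i\ge1$, person $i$'s record is withheld. Call $t$ *good for $b$* if all these posteriors are defined and

$$\mathbf{SD}\big(\bar b_0[\cdot\mid t],\ \bar b_i[\cdot\mid t]\big)\le\epsilon\qquad\text{for every } i.$$

Otherwise $t$ is *bad for $b$*.

**Definition 1.1 ($(\epsilon,\delta)$-semantic privacy [8]).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-semantically private if, for every prior $b$, the transcript $t$ is good for $b$ with probability at least $1-\delta$ over $x\sim b$ and $t\sim\mathcal A(x)$.

## 2 Composition of Semantic Privacy

An *adaptive composition* runs mechanisms $\mathcal A_1,\dots,\mathcal A_k$ on the same database, with fresh coins, and outputs $t=(t_1,\dots,t_k)$. The choice of $\mathcal A_j$ may depend on $t_1,\dots,t_{j-1}$. A privacy requirement on $\mathcal A_j$ must hold for every value of those earlier outputs.

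**Example 1.** The *sampler* picks $I$ uniformly from $[n]$ and outputs $(I,x_I)$. It is $(0,1/n)$-differentially private, and it is used in [8] as an example of what a definition should exclude. Semantic privacy does exclude it. Under the uniform prior on $\{0,1\}^n$, the Game $i$ posterior of $x_i$ is uniform. So after one $(\epsilon,\delta)$-semantically private release, nobody can choose an index and guess its bit with probability above $1/2+\epsilon+\delta$. ♢

Our first result is that two releases can simulate the sampler.

**Theorem 2.1.** *For every $\epsilon\in(0,1]$ and $\theta\in(0,1/4]$ there is a constant $C$ such that, for all sufficiently large $n$, there is an adaptive composition $(\mathcal A,\mathcal B)$ on $\{0,1\}^n$ with the following properties.*

1. *$\mathcal A$ is $(\epsilon,C/\sqrt n)$-semantically private.*
2. *$\mathcal B$ is $\epsilon$-differentially private and $(\epsilon,0)$-semantically private.*
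3. *There is a function of the two outputs whose distribution, on every database, is within statistical difference $3\theta$ of the sampler's.*

By Example 1, this composition is not $(\epsilon',\delta')$-semantically private for any $\epsilon'+\delta'<1/2-3\theta$.

To say when such attacks become impossible, we use a tracing experiment, in which the adversary tries to name someone whose record was used.

**Definition 2.2 (privacy loss and tracing).** Fix non-default records $z_1,\dots,z_n$. In the *participation prior*, each person independently participates ($x_i=z_i$) or does not ($x_i=0$), with equal probability. The *privacy loss* of person $i$ is

$$L_i(x,t)=\ln\frac{\Pr[t\mid x]}{\Pr[t\mid x_{-i}]}.$$

A *tracer* knows $z$, sees $t$, and either names one person or abstains. Let $\mathrm{TP}$ be the probability that it names a participant, and $\mathrm{FP}$ the probability that it names a non-participant.

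For a participant, $e^{L_i}$ is the posterior odds of participation held by an adversary who knows all the other entries. Bounding all the $L_i$ at once therefore controls $n$ different adversaries, whereas Definition 1.1 speaks of one adversary at a time.

**Theorem 2.3 (Main Theorem).**

1. *Let $n\ge4$, $k\epsilon\le1/100$ and $\delta\ge2^{-\sqrt n}$. Run an adaptive composition of $k$ mechanisms, each $(\epsilon,\delta)$-semantically private, on a database drawn from a participation prior. Then*
$$\Pr\Big[\max_i|L_i(x,t)|>24k\epsilon\Big]\le145\,k\sqrt n\,\delta .$$
*Consequently, every tracer has $\mathrm{TP}\le e^{24k\epsilon}\,\mathrm{FP}+145\,k\sqrt n\,\delta$.*

2. *For every $\epsilon\in(0,1]$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $\delta>0$. Some adaptive composition of two $(\epsilon,\delta)$-semantically private mechanisms on $\{0,1\}^n$ admits a tracer with*
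$$\Pr\Big[\max_iL_i(x,t)>\ln2\Big]\ \ge\ \mathrm{TP}-2\,\mathrm{FP}\ \ge\ c\min\{1,\sqrt n\,\delta\}.$$

For fixed small $\epsilon$ and $\delta\ge2^{-\sqrt n}$, we obtain the following comparison.

| Releases | Largest possible $\mathrm{TP}-2\,\mathrm{FP}$ |
|---|---|
| One, $(\epsilon,\delta)$-semantically private | at most $\delta$ |
| Two, adaptive, each $(\epsilon,\delta)$-semantically private | $\Theta(\min\{1,\sqrt n\,\delta\})$ |
| One, $(\epsilon,\delta)$-differentially private | $\Theta(\min\{1,n\delta\})$ |

The first row follows as in Example 1. In the last row, the upper bound comes from summing the definition over $i$, and the lower bound from running the sampler with probability $\min\{1,n\delta\}$.

**Remark 1.** The order in Theorem 2.1 matters. Suppose an $\epsilon'$-differentially private release comes first, and an $(\epsilon,\delta)$-semantically private one second. We may treat the posterior after the first release as the prior for the second. Withholding record $i$ from the first release as well only reweights the Game $i$ posterior by a factor in $e^{\pm\epsilon'}$. By Lemma 3.1 below, the pair is $(\epsilon+2\epsilon',\delta)$-semantically private. The same holds if the two mechanisms are chosen independently. A prior can account for an earlier release, but not for a later one that depends on the transcript. ♢

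### 2.1 Related Approaches

**Composition via Differential Privacy.** Using priors supported on two neighboring databases, Kasiviswanathan and Smith [8] show that, for small $\epsilon$, semantic privacy bounds each person's loss by $O(\epsilon)$ except with probability $2\delta$. A union bound then gives Theorem 2.3(1) with failure probability $O(kn\delta)$. We know of no earlier improvement on this bound, and of no earlier proof that any dependence on $n$ is needed. Kifer et al. [9] develop posterior-to-posterior guarantees for other variants of differential privacy. They derive a Bayesian guarantee for a given person from a definition that already composes.

**Other Failures of Composition.** Pufferfish [10] and coupled-worlds privacy [2] allow the class of priors to be restricted. Bai et al. [1] construct Pufferfish mechanisms that leak nothing in one run and can reveal the database in two. Rogers et al. [14] show that order matters when composing max-information bounds, which approximate differential privacy provides only for restricted priors.

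The closest precedent for our attack is due to Cohen and Nissim [3]. They break composition for predicate singling out, a notion defined for i.i.d. data, by releasing a key and an encrypted record separately. We borrow that outline. Our difficulty is that the ciphertext must be harmless under *every* prior, including priors under which it can be decrypted.

**Sources of the Techniques.** Tracing is a standard test of privacy (see [6]), and $L_i$ is the ex-post per-instance loss studied in [13]. The attack combines the code-offset construction [7], random parities that test Hamming distance [11], and randomized encoding as in the wiretap channel [16]. Its analysis is related in spirit to all-or-nothing phenomena in Bayesian estimation [12]. The Magnification Lemma uses random subsets at all dyadic densities, an idea from the isolation technique of Valiant and Vazirani [15].

## 3 Proofs of Main Results

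Section 3.1 collects elementary facts, which are proved in Appendix A. Section 3.2 constructs the attack. Section 3.3 proves the Magnification Lemma and extends it to several rounds, and Section 3.4 deduces the Main Theorem.

### 3.1 Reweighting and its Basic Properties

For a distribution $\pi$ and a positive function $\omega$, let $\pi^\omega$ be the distribution proportional to $\pi\omega$.

**Lemma 3.1.**

1. *If $\omega$ takes values in $e^{\pm\gamma}$, then $\mathbf{SD}(\pi,\pi^\omega)\le2\gamma$.*
2. *If $\omega$ takes values in $[\theta,1/\theta]$ and is constant outside a set of $\pi$-mass at most $\eta$, then $\mathbf{SD}(\pi,\pi^\omega)\le\eta/\theta^2$.*
3. *If $\phi$ takes values in $[0,1]$, then $|\mathbb E_\pi\phi-\mathbb E_{\pi'}\phi|\le\mathbf{SD}(\pi,\pi')$.*
4. *Suppose $\mathbf{SD}(\pi,\pi')\le\epsilon\le1/100$, and an event has odds $\rho$ under $\pi$ and odds $\rho'\in[1/3,3]$ under $\pi'$. Then $\rho'/\rho\in e^{\pm5.5\epsilon}$.*

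### 3.2 The Attack: Proof of Theorem 2.1

The first mechanism encrypts a sampled record, using $m$ random parities of the database as a pad. Roughly, an adversary can decrypt only if it can determine all but $O(m)$ records. It then already knows the sampled record, except with probability $O(m/n)$. The remaining danger is partial decryption, which could favor one candidate database over another. A nonce of random length reduces its probability to $O(1/m)$, whatever the prior.

**The construction.** Put

$$a=\epsilon/12,\qquad m=\lceil\sqrt n\,\rceil,\qquad R=\lfloor a^4m/32\rfloor,$$

and take $n$ large enough that $R\ge a^4m/64$. A *noise vector* has $m$ independent $\pm1$ entries of mean $a$. Products of vectors are coordinatewise. Let $\kappa(v\mid v')$ equal $1-\theta$ if $v=v'$, and $\theta$ otherwise.

On input $x$, the mechanism $\mathcal A$ does the following.

1. Choose a uniformly random function $g:[n]\to[m]$. It defines, for every database $y$, a vector $\mathrm{pad}(y)$ with entries $\mathrm{pad}(y)_l=\prod_{i:\,g(i)=l}(-1)^{y_i}$.
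2. Choose $r$ uniformly from $\{R+1,\dots,2R\}$. A *message* is an element of $[n]\times\{0,1\}\times[2^r]$. Assign each message $u$ an independent uniform codeword $\mathrm{Enc}(u)\in\{\pm1\}^m$.
3. Choose $I\in[n]$ and $N\in[2^r]$ uniformly, and $V\sim\kappa(\cdot\mid x_I)$. Let $u^*=(I,V,N)$.
4. With probability $1-\theta$, let $s=\mathrm{Enc}(u^*)\,\mathrm{pad}(x)\,\chi$ for a noise vector $\chi$. Otherwise, replace $u^*$ by the symbol *blank* and let $s$ be uniform in $\{\pm1\}^m$.
5. Output $t=(g,r,\mathrm{Enc},s)$.

The mechanism $\mathcal B$ uses the published $g$ and outputs $s'=\mathrm{pad}(x)\,\chi'$ for a fresh noise vector $\chi'$.

**Proof of (2).** Changing one record changes one entry of the pad. It therefore changes the probability of any $s'$ by a factor of at most $(1+a)/(1-a)\le e^{3a}$. So $\mathcal B$ is $3a$-differentially private, and it is $(6a,0)$-semantically private by Lemma 3.1(1).

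**Proof of (3).** The decoder finds a message $u$ maximizing $\langle\mathrm{Enc}(u),ss'\rangle$ and outputs its first two components.

Suppose $u^*$ is not blank, so that $ss'=\mathrm{Enc}(u^*)\chi\chi'$. Each inner product is a sum of $m$ independent signs. Its mean is $a^2m$ for $u^*$ and $0$ for every other message. By Hoeffding's inequality, each lies on the wrong side of $a^2m/2$ with probability at most $e^{-a^4m/8}$.

There are at most $2n4^R\le2ne^{a^4m/16}$ messages, so decoding fails with probability at most $2ne^{-a^4m/16}$. This is at most $\theta$ for large $n$. A blank message and the event $V\ne x_I$ each have probability $\theta$. Hence the decoder outputs $(I,x_I)$ except with probability $3\theta$.

**Proof of (1).** Fix any prior $b$, and put

$$\eta=\theta^2\epsilon/2,\qquad \tau=\theta\eta/4,\qquad d_0=m\ln(10/a).$$

*Step 1: a sufficient condition for a good transcript.* Let $\Pi$ be the joint posterior of the database and the message given $t$. Up to normalization, the pair $(y,\text{blank})$ has weight $\theta\,b[y]$, and the pair $(y,u)$ with $u=(j,v,\nu)$ has weight

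$$\frac{1-\theta}{n2^r}\,b[y]\,\kappa(v\mid y_j)\,\Lambda(y,u),\qquad\text{where}\quad \Lambda(y,u)=\prod_{l=1}^m\big(1+a\,s_l\,\mathrm{Enc}(u)_l\,\mathrm{pad}(y)_l\big).\tag{1}$$

Define the *type* of the latter pair to be $(j,v,y_j)$. Blank pairs have no type. Call a type *undecided* if its $\Pi$-mass lies strictly between $\eta/2$ and $1-\eta$. We claim that $t$ is good if no type is undecided.

The Game 0 posterior is the $y$-marginal of $\Pi$. To obtain the Game $i$ posterior, replace $y$ by $y_{-i}$ in the factors $\kappa$ and $\Lambda$ of (1), normalize, and take the $y$-marginal.

The change in $\kappa$ reweights $\Pi$ by a function $\omega_i$ with values in $[\theta,1/\theta]$. This function is constant on each type, and equals $1$ outside the two types $(i,0,1)$ and $(i,1,1)$. If no type is undecided, then either one type has mass at least $1-\eta$, or every type has mass at most $\eta/2$. In both cases $\omega_i$ is constant outside a set of mass at most $\eta$.

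The change in $\Lambda$ is a further reweighting by a factor in $e^{\pm3a}$. By Lemma 3.1(1) and (2), the two posteriors are within $\eta/\theta^2+6a=\epsilon$, which proves the claim.

Given $t$, the true pair $(x,u^*)$ has distribution $\Pi$. An undecided type has mass above $\eta/2$, so

$$\Pr[t\text{ is bad for }b]\le\frac2\eta\,\Pr[(x,u^*)\text{ has an undecided type}].\tag{2}$$

It suffices to bound the last probability conditioned on the value of $x$ and on $u^*$ not being blank. We condition on both from now on.

*Step 2: distant databases.* For the true message,

$$\Lambda(y,u^*)=\lambda(y):=\prod_l(1+a\chi_l\sigma_l),\qquad \sigma=\mathrm{pad}(x)\,\mathrm{pad}(y).$$

For fixed $y$, this depends only on $g$ and $\chi$. Let $d$ be the Hamming distance between $x$ and $y$. Averaging over $\chi$ and then over $g$ gives

$$\mathbb E\,\lambda(y)=\mathbb E\prod_l(1+a^2\sigma_l)=\sum_{S\subseteq[m]}a^{2|S|}\Big(1-\frac{2|S|}m\Big)^d.$$

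The sets with $|S|>m/2$ contribute at most $2^ma^m\le1$. The others contribute at most $(1+a^2e^{-2d/m})^m$.

Call $y$ *near* if $d\le d_0$, and *far* otherwise. For far $y$ we have $e^{-2d/m}\le a^2/100$, so

$$\mathbb E\,\lambda(y)\le1+e^{a^4m/100}\le1+2^R\le2^{R+1}.\tag{3}$$

*Step 3: splitting the posterior.* Let $T=\frac1n\sum_{y\text{ near}}b[y]\lambda(y)$, and let $T'$ be the part of this sum with $y_I\ne x_I$. Since $I$ is uniform and independent of $(g,\chi)$,

$$\mathbb E[T'\mid g,\chi]\le(d_0/n)\,T.$$

Split the total unnormalized weight into four parts:

- $M_1$: the message is $u^*$, $y$ is near, and $y_I=x_I$.
- $M_2$: the message is $u^*$, $y$ is near, and $y_I\ne x_I$.
- $M_3$: the message is $u^*$ and $y$ is far, or the message is $(I,V,\nu)$ with $\nu\ne N$.
- $M_4$: all remaining pairs, including the blank ones.

The weight of the true type lies between $M_1$ and $M_1+M_3$.

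For $u\ne u^*$, the codeword $\mathrm{Enc}(u)$ is uniform and independent of $s$, so $\mathbb E[\Lambda(y,u)\mid g,\chi,r,u^*]=1$. Together with (1), (3) and $r\ge R+1$, this gives

$$\mathbb E\,M_3\le2/n,\qquad M_4\ge\theta,\qquad\mathbb E[M_4\mid g,\chi,r]\le1 .$$

By Markov's inequality, except with probability $4(d_0+2)/(\tau n)$, both $T'\le\tau T/4$ and $M_3\le\tau/4$. Suppose these two inequalities hold, and write $T_r=2^{-r}T$. We have $M_1=(1-\theta)\kappa(V\mid x_I)2^{-r}(T-T')$ and $M_2\le2^{-r}T'$. It follows that

$$\frac\theta2\,T_r\le M_1\le T_r,\qquad M_2\le\frac\eta8M_1,\qquad M_3\le\frac\eta{16}M_4 .$$

If $T_r\le\tau$, the true type has mass at most $(M_1+M_3)/M_4\le\eta/4+\eta/16$. If $M_4\le\tau T_r$, then $M_4\le\eta M_1/2$, and the mass outside the true type is at most $(M_2+M_3+M_4)/M_1\le\eta$. So the true type can be undecided only if

$$T_r>\tau\qquad\text{and}\qquad M_4>\tau T_r.\tag{4}$$

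*Step 4: the length of the nonce.* Fix $g$ and $\chi$. This fixes $T$ and leaves $r$ uniform on $R$ values. For each $r$ with $T_r>\tau$, Markov's inequality bounds the conditional probability of (4) by $1/(\tau T_r)$. These bounds form a geometric progression with ratio $2$ and largest term below $1/\tau^2$. Hence (4) has probability at most $2/(\tau^2R)$.

Substituting into (2),

$$\Pr[t\text{ is bad for }b]\le\frac2\eta\left(\frac{4(d_0+2)}{\tau n}+\frac2{\tau^2R}\right).$$

For fixed $\epsilon$ and $\theta$, both $d_0$ and $R$ are $\Theta(\sqrt n)$. The right side is therefore at most $C/\sqrt n$, with $C$ independent of $b$. ∎

### 3.3 A Useful Tool: The Magnification Lemma

Semantic privacy allows each of the $n$ games to disturb a different small part of the posterior. The next lemma bounds all these disturbances together. Its cost is the logarithm of the size of the prior's support, and does not otherwise depend on $n$.

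Fix a mechanism and a prior $b$. For a good transcript $t$, write $\pi_i=\bar b_i[\cdot\mid t]$ and $\pi^*(y)=\max_{0\le i\le n}\pi_i(y)$. Call a database $y$ *stable* if

$$e^{-16\epsilon}\pi_0(y)\le\pi_i(y)\le e^{16\epsilon}\pi_0(y)\qquad\text{for all }i.$$

Define

$$\xi(t)=\min\Big\{1,\sum_{y\text{ unstable}}\pi^*(y)\Big\}$$

for good $t$, and $\xi(t)=1$ for bad $t$.

**Lemma 3.2 (Magnification Lemma).** *Let $\mathcal A$ be $(\epsilon,\delta)$-semantically private with $\epsilon\le1/100$. Let $w\geq1$ be an integer and let $b$ be supported on at most $2^w$ databases. Then, for $x\sim b$ and $t\sim\mathcal A(x)$,*

$$\mathbb E\,\xi(t)\le\beta:=(16w+1)\delta+2^{-w}.$$

*Proof.* We magnify a random set of databases in the prior, so that a single unstable database can have constant posterior mass.

Fix $\ell\in\{0,\dots,2w-1\}$ and let $K=2^\ell$. Let $H$ contain each point of the support independently with probability $1/K$, and define

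$$b^H[y]=\frac{b[y]\,(1+K\mathbf 1_H(y))}{1+K\,b[H]}.$$

We have $b\le(1+Kb[H])\,b^H$ pointwise, and $\mathbb E[1+Kb[H]]=2$. Apply semantic privacy to each $b^H$. For $t$ generated from the original prior $b$, independently of $H$, we get

$$\Pr_{t,H}[t\text{ is bad for }b^H]\le2\delta.\tag{5}$$

Now fix $t$ good for $b$. Its Game $i$ posterior under $b^H$ is $\pi_i(1+K\mathbf 1_H)/Z_i$, where $Z_i=1+K\pi_i(H)$. Let $Y_\ell$ be the set of unstable $y$ with $1/(2K)<\pi^*(y)\le1/K$.

We claim that if $H$ contains some $y\in Y_\ell$ and $Z_0\le4$, then $t$ is bad for $b^H$. Suppose instead that it is good. Apply Lemma 3.1(3) to the functions $1/(1+K\mathbf 1_H)$ and $\frac K{K+1}\mathbf 1_{\{y\}}$. For every $i$,

$$\Big|\frac1{Z_i}-\frac1{Z_0}\Big|\le\epsilon,\qquad\Big|\frac{K\pi_i(y)}{Z_i}-\frac{K\pi_0(y)}{Z_0}\Big|\le\epsilon .$$

Therefore

$$|\pi_i(y)-\pi_0(y)|\le\Big|1-\frac{Z_0}{Z_i}\Big|\,\pi_i(y)+\frac{\epsilon Z_0}K\le12\epsilon\,\pi^*(y).$$

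This implies $\pi^*(y)\le\pi_0(y)/(1-12\epsilon)$, and hence $|\pi_i(y)-\pi_0(y)|\le14\epsilon\,\pi_0(y)$ for all $i$. For $\epsilon\le1/100$ we have $[1-14\epsilon,1+14\epsilon]\subseteq e^{\pm16\epsilon}$. So $y$ is stable, a contradiction.

The set $H$ meets $Y_\ell$ with probability at least

$$1-e^{-|Y_\ell|/K}\ge\tfrac12\min\{1,|Y_\ell|/K\}.$$

Order $Y_\ell$, and condition on $y$ being its first element in $H$. Every other point still lies in $H$ with probability at most $1/K$, so $K\pi_0(H\setminus\{y\})$ has conditional mean at most $1$. With conditional probability at least $1/2$ it is at most $2$. In that case $Z_0\le4$, since $K\pi_0(y)\le1$. By the claim,

$$\Pr_H[t\text{ is bad for }b^H]\ge\tfrac14\min\Big\{1,\sum_{y\in Y_\ell}\pi^*(y)\Big\}.$$

The function $\min\{1,\cdot\}$ is subadditive. Comparing the last display with (5), each of the $2w$ sets $Y_\ell$ contributes at most $8\delta$ to $\mathbb E\,\xi$. The remaining unstable points have $\pi^*(y)\le2^{-2w}$ and contribute at most $2^{-w}$ in total. Transcripts that are bad for $b$ contribute at most $\delta$. ∎

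We next extend the lemma to adaptive compositions. For a transcript $(t_1,\dots,t_k)$, write

$$f_j(y)=\Pr[\mathcal A_j(y)=t_j],\qquad F_j=f_1\cdots f_j,\qquad f_j^i(y)=f_j(y_{-i}),\qquad F_j^i(y)=F_j(y_{-i}),$$

with $F_0=1$. For a function $F$ and a set $Q$, let $F(Q)=\sum_{y\in Q}F(y)$.

**Lemma 3.3.** *Let $Q$ be a set of $2^w$ databases and let $x$ be uniform on $Q$. Run on $x$ an adaptive composition of $k$ mechanisms, each $(\epsilon,\delta)$-semantically private with $\epsilon\le1/100$. With probability at least $1-4k\beta$, there are positive numbers $c_{j,i}$ such that, for all $j\in[k]$ and $i\in[n]$, with $C_{j,i}=c_{1,i}\cdots c_{j,i}$:*

$$\text{(a)}\qquad\frac{f_j^i(x)}{f_j(x)}\in c_{j,i}\,e^{\pm16\epsilon};$$

$$\text{(b)}\qquad\tfrac12e^{-16j\epsilon}\,C_{j,i}\le\frac{F_j^i(Q)}{F_j(Q)}\le2e^{16j\epsilon}\,C_{j,i};$$

$$\text{(c)}\qquad(1-2\epsilon)\,c_{j,i}\le\frac{(F_{j-1}f_j^i)(Q)}{F_j(Q)}\le(1+2\epsilon)\,c_{j,i}.$$

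*Proof.* A database that has been ruled out in Game 0 may still matter in Game $i$. We therefore apply Lemma 3.2 to an enlarged posterior that keeps track of such databases.

*The enlarged posterior.* We label each transcript prefix *live* or *dead*. A live prefix of length $j$ carries a function $U_j\ge0$ on $Q$, a set $S_j\subseteq Q$, and a potential

$$G_j=U_j(S_j)-U_j(Q\setminus S_j)>0 .$$

Dead prefixes have potential $0$, and their extensions are dead. The empty prefix is live, with $U_0=1$ and $S_0=Q$.

Given a live prefix of length $j-1$, let $b$ be the prior proportional to $U_{j-1}$. For each output $t_j$, define $\pi_i$, $\pi^*$, $\xi$ and stability using $\mathcal A_j$ and $b$, and put $P=(U_{j-1}f_j)(Q)$. If $\xi(t_j)=1$, the extension is dead. Otherwise $t_j$ is good for $b$, and we set

$$c_{j,i}=\frac{(U_{j-1}f_j^i)(Q)}P,\qquad S_j=\{y\in S_{j-1}:y\text{ stable}\},\qquad U_j(y)=\begin{cases}P\,\pi_0(y)&y\text{ stable},\\ P\,\pi^*(y)&y\text{ unstable}.\end{cases}$$

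The extension is live if the resulting potential is positive, and dead otherwise.

*The conclusions hold if the transcript is live and $x\in S_k$.* By Bayes' rule, $U_{j-1}f_j=P\pi_0$ and $U_{j-1}f_j^i=c_{j,i}P\pi_i$. Induction on $j$ gives

$$F_j\le U_j\quad\text{and}\quad F_j^i\le e^{16j\epsilon}C_{j,i}\,U_j\qquad\text{on }Q,$$

$$F_j=U_j\quad\text{and}\quad F_j^i\ge e^{-16j\epsilon}C_{j,i}\,F_j\qquad\text{on }S_j .$$

Since the potential is positive,

$$F_j(Q)\le U_j(Q)\le2F_j(S_j)\le2F_j(Q).\tag{6}$$

These inequalities give (b). Statement (a) is the stability of $x$ in round $j$.

For (c), let $\phi=F_{j-1}/U_{j-1}$, with $0/0=0$. This function takes values in $[0,1]$, and

$$\mathbb E_{\pi_0}\phi=\frac{F_j(Q)}P\ge\frac{F_j(Q)}{U_j(Q)}\ge\frac12,\qquad\mathbb E_{\pi_i}\phi=\frac{(F_{j-1}f_j^i)(Q)}{c_{j,i}\,P}.$$

The two expectations differ by at most $\epsilon$, because $t_j$ is good for $b$. Their ratio gives (c).

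*The probability of this event.* Fix a live prefix of length $j-1$. Let $\psi$ equal $1$ on $S_{j-1}$ and $-1$ on $Q\setminus S_{j-1}$. For every $t_j$,

$$G_j\ge(\psi\,U_{j-1}f_j)(Q)-2P\,\xi(t_j).\tag{7}$$

Indeed, if $\xi(t_j)=1$, the right side is at most $0$. Otherwise, a stable $y$ contributes $\psi(y)U_{j-1}(y)f_j(y)$ to the potential, and an unstable $y$ contributes at least that amount minus $2P\pi^*(y)$. Resetting a negative potential to $0$ preserves (7).

Now sum (7) over $t_j$. We have $\sum_{t_j}f_j(y)=1$, and $P/U_{j-1}(Q)$ is the probability of $t_j$ under $b$. By Lemma 3.2 and (6),

$$\sum_{t_j}G_j\ge G_{j-1}-2\beta\,U_{j-1}(Q)\ge G_{j-1}-4\beta\,F_{j-1}(Q).$$

The values $F_{j-1}(Q)$ sum to $|Q|$ over all prefixes of length $j-1$, and $G_0=|Q|$. Hence $\sum_tG_k\ge(1-4k\beta)|Q|$. Finally,

$$\Pr[t\text{ is live and }x\in S_k]=\frac1{|Q|}\sum_{t\text{ live}}F_k(S_k)\ge\frac1{|Q|}\sum_tG_k\ge1-4k\beta.\qquad∎$$

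### 3.4 The General Case: Proof of Theorem 2.3

Lemma 3.3 replaces the loss at the true database by a quantity averaged over a subcube of dimension $w$, at a cost of $O(w\delta)$ per round. The averaged quantity for person $i$ is visible to an adversary who is also unsure whether $i$ participates. One such adversary tests $w+1$ people at once, so testing everyone costs about $n\delta/w$ per round. The two costs balance at $w=\sqrt n$.

**Proof of (1).** Identify the support of the participation prior with $\{0,1\}^n$, and let $w=\lfloor\sqrt n\rfloor$. Then $2\le w\le n/2$ and $2^{-w}\le2\delta$, so $\beta\le18w\delta$. For $W\subseteq[n]$, let $Q_W(x)$ be the subcube of databases that agree with $x$ outside $W$.

*Step 1: choosing a subcube for each person.* Given $(x,t)$, we define two kinds of failure.

- A set $W$ of size $w$ *fails* if the conclusion of Lemma 3.3 is false for $Q=Q_W(x)$.
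- A set $W'$ of size $w+1$ *fails* if, for some $j$, the output $t_j$ of $\mathcal A_j$ is bad for the prior proportional to $F_{j-1}$ on $Q_{W'}(x)$.

Conditioned on the entries outside $W$, the database is uniform on $Q_W(x)$. So each fixed $W$ fails with probability at most $4k\beta\le72kw\delta$. The prior in the second item is the conditional distribution of $x$ given its entries outside $W'$ and the earlier outputs. So each fixed $W'$ fails with probability at most $k\delta$.

Let $\alpha$ and $\alpha'$ be the fractions of sets of size $w$ and $w+1$ that fail. By Markov's inequality,

$$\frac n{n-w}\,\alpha+\frac n{w+1}\,\alpha'<1\tag{8}$$

except with probability $144kw\delta+k\sqrt n\,\delta\le145k\sqrt n\,\delta$.

Fix $(x,t)$ satisfying (8), and fix any $i$. If $x_i=0$ then $L_i=0$, so assume $x_i=1$. Choose $W$ uniformly among the sets of size $w$ that omit $i$. It fails with probability at most $\alpha n/(n-w)$, and $W\cup\{i\}$ fails with probability at most $\alpha'n/(w+1)$. By (8), there is a $W$ for which neither fails. Let $Q=Q_W(x)$, and take the numbers $c_{j,i}$ from Lemma 3.3.

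*Step 2: bounding the loss.* We show by induction on $j$ that $c_{j,i}\in e^{\pm8\epsilon}$.

The subcube $Q_{W\cup\{i\}}(x)$ consists of $Q$, where $i$ participates, and $\{y_{-i}:y\in Q\}$, where $i$ does not. Take the prior proportional to $F_{j-1}$ on this subcube and observe $t_j$. The posterior odds that $i$ participates are

$$\rho=\frac{F_j(Q)}{F_j^i(Q)}\quad\text{in Game }0,\qquad\rho'=\frac{(F_{j-1}f_j^i)(Q)}{F_j^i(Q)}\quad\text{in Game }i .$$

Since $[1-2\epsilon,1+2\epsilon]\subseteq e^{\pm2.5\epsilon}$, statement (c) gives

$$\rho'/\rho\in c_{j,i}\,e^{\pm2.5\epsilon}.\tag{9}$$

When we combine (9) with (b), the unknown factor $c_{j,i}$ cancels:

$$\frac{e^{-(16j+2.5)\epsilon}}{2\,C_{j-1,i}}\le\rho'\le\frac{2\,e^{(16j+2.5)\epsilon}}{C_{j-1,i}},\qquad\text{where }C_{0,i}=1.$$

The induction hypothesis gives $C_{j-1,i}\in e^{\pm8(j-1)\epsilon}$, and $e^{24k\epsilon}\le e^{0.24}<3/2$. Hence $\rho'\in[1/3,3]$.

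Because $W\cup\{i\}$ does not fail, $t_j$ is good for this prior. Lemma 3.1(4) gives $\rho'/\rho\in e^{\pm5.5\epsilon}$. By (9), $c_{j,i}\in e^{\pm8\epsilon}$, which completes the induction.

Now (a) gives $f_j^i(x)/f_j(x)\in e^{\pm24\epsilon}$ in every round, so $|L_i|\le24k\epsilon$. The event (8) does not depend on $i$, so this holds for all $i$ simultaneously.

*Step 3: tracing.* By averaging over its coins, we may assume the tracer is deterministic. If it names $i$ on transcript $t$, then for every $\gamma$,

$$\sum_{x:\ x_i=1,\ L_i(x,t)\le\gamma}2^{-n}F_k(x)\le e^\gamma\sum_{x:\ x_i=0}2^{-n}F_k(x).$$

Summing over $t$ gives

$$\mathrm{TP}\le e^\gamma\,\mathrm{FP}+\Pr\big[\max_iL_i>\gamma\big].\tag{10}$$

Taking $\gamma=24k\epsilon$ completes the proof of (1).

**Proof of (2).** Take $\mathcal A$, $\mathcal B$ and $C$ from Theorem 2.1 with $\theta=1/100$, and let $q=\min\{1,\sqrt n\,\delta/C\}$.

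The first mechanism runs $\mathcal A$ with probability $q$, and otherwise outputs a special symbol. That symbol leaves every prior unchanged in every game, so the mechanism is $(\epsilon,\delta)$-semantically private. The second mechanism is $\mathcal B$ if $\mathcal A$ was run, and is constant otherwise.

The tracer names $i$ if the decoder outputs $(i,1)$, and abstains in all other cases. Then $\mathrm{TP}\ge0.47q$ and $\mathrm{FP}\le0.03q$, so $\mathrm{TP}-2\,\mathrm{FP}\ge0.41q$. The remaining inequality is (10) with $\gamma=\ln2$. ∎

## 4 Further Discussion

Our results do not affect the use of semantic privacy to interpret differential privacy, since one can compose differentially private releases first and apply the theorem of [8] to the whole. They matter when the Bayesian guarantee is the only thing promised. In that case $\delta$ should be set well below $1/(k\sqrt n)$.

**Guessing an Unknown Record.** The bound on privacy losses also protects the contents of records that the adversary does not know.

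**Corollary 4.1.** *In the setting of Theorem 2.3(1), suppose the records $z_i$ are drawn independently and hidden from the adversary, and that no value of any $z_i$ has probability above $q$. If the adversary outputs an index $i$ and a non-default value $v$, then*

$$\Pr[x_i=v]\le e^{24k\epsilon}q+145\,k\sqrt n\,\delta .$$

*Proof.* Theorem 2.3(1) holds conditioned on $z$, and therefore unconditionally. Fix a transcript $t$ on which the guess is $(i,v)$. A database with $x_i=v$ has at most $q$ times the prior probability of $x_{-i}$. Hence

$$\Pr[t,\ x_i=v,\ L_i\le24k\epsilon]\le e^{24k\epsilon}q\,\Pr[t,\ x_i=0].$$

Summing over $t$ proves the claim. ∎

**Limits of the Results.** The upper bound averages over random participation and controls the losses of participants. It does not say that the composition is semantically private for every prior. It also does not cover priors under which everyone participates and each record takes one of two non-default values. We do not know the threshold in that setting, or whether the condition $k\epsilon\le1/100$ can be relaxed as in advanced composition.

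The attack is information-theoretic. We have not tried to make it efficient or to optimize its dependence on $\epsilon$.

## Appendix A: Proof of Lemma 3.1

We use the identities $\mathbf{SD}(\pi,\pi')=\sum_y(\pi(y)-\pi'(y))_+=\sum_y(\pi'(y)-\pi(y))_+$.

*Part 1.* We have $\pi^\omega\ge e^{-2\gamma}\pi$ pointwise, so the statistical difference is at most $1-e^{-2\gamma}\le2\gamma$.

*Part 2.* Let $E$ be the exceptional set. Outside $E$, the distribution $\pi^\omega$ is a constant multiple of $\pi$. If the constant is at least $1$, then $\pi$ exceeds $\pi^\omega$ only on $E$, and the difference is at most $\pi(E)\le\eta$. Otherwise $\pi^\omega$ exceeds $\pi$ only on $E$. Since $\pi^\omega\le\pi/\theta^2$, the difference is then at most $\pi^\omega(E)\le\eta/\theta^2$.

*Part 3.* We have $\sum_y\phi(y)(\pi(y)-\pi'(y))\le\sum_y(\pi(y)-\pi'(y))_+$, and likewise with $\pi$ and $\pi'$ exchanged.

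*Part 4.* The event has probability in $[1/4,3/4]$ under $\pi'$, and hence in $[0.24,0.76]$ under $\pi$. On the latter interval, the derivative of $\ln\frac p{1-p}$ is at most $1/(0.24\cdot0.76)<5.5$. The two probabilities differ by at most $\epsilon$, so $|\ln\rho'-\ln\rho|\le5.5\epsilon$. ∎
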